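# Ordering Beyond the Censoring Point: The Minimax Value of Stock-Out Timing When Arrival Times Are Independent

Claude

*Autonomous unpublished manuscript*

A newsvendor has stocked $y$ units in each of $n$ past periods and may now order up to $M=y+k$ units. If the demand distribution is unrestricted, sales data leave a worst-case regret of order at least $k$, however long the history. We show that stock-out times remove this barrier. Demand is i.i.d. across periods with an arbitrary distribution on the nonnegative integers. Given its total, customers arrive independently according to a known within-period profile and want one unit each. For fixed $y$ and $k$, the minimax regret is asymptotic to an explicit constant times $(\log n)^{2k-1}/\sqrt n$. For all $y$, $k$, and $n\ge3$, it is $O(M/\sqrt n+h)$, where $h^2=kM/[\log n\,(\log n+y)]$, and this order is exact when $h$ exceeds an absolute constant. In particular, for histories no longer than the stock level, the minimax regret is within a constant factor of that with uncensored demand. With all sales times recorded, these orders remain attainable under an unknown profile, provided that a fixed share of demand falls in periods without a stock-out. Finally, if the profile is known and stock-out status is recorded only at $J$ checkpoints, regret can vanish exactly when $J\ge k$, and the best placement gives order $n^{-(J+1-k)/(2J+1)}$.

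*Subject classifications:* data-driven inventory; lost sales; censored observations; minimax regret.

## 1. Introduction and Literature Review

A product that keeps selling out is the one whose order a retailer most needs to revise. It is also the one about which sales say least. The following example shows the difficulty.

A store stocks 10 units a day of each of two products, and customers arrive at independent, uniformly distributed times. Demand for the first product is always 19. Demand for the second is 14 or 29 with equal probability. At a newsvendor ratio of 0.75, the best orders are 19 and 29. Yet both products sell exactly 10 units every day.

Jain et al. (2015) propose recording when the shelf empties. For Poisson demand, they show that cumulative sales and cumulative selling time contain all the information. These two numbers do not separate our products, because both sell out halfway through the day on average. Scaling up each day's sales is also unsatisfactory. If the stock-out time is $T$, then $9/T$ is unbiased for that day's demand, but it has a standard deviation of almost five units for the product whose demand never varies.

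The two products do differ in the *distribution* of their stock-out times. We show that this distribution determines the demand distribution above the stock level, whatever its shape. We then determine how well a newsvendor can order from a finite history.

### 1.1. Relevant Literature

Jain et al. (2015) introduce timing observations into Bayesian inventory control. They rank event, timing, and full observations, prove that the stock-out time is sufficient for Poisson and normal demand with unknown mean, and find numerically that timing recovers most of the profit lost to censoring. They ask how far sufficiency extends to other demand distributions, and when a checkpoint should be placed. Chen et al. (2017) use timing in Bayesian merchandise tests. Lau and Lau (1996) and Sachs and Minner (2014) extrapolate lost sales from intraday sales patterns. To our knowledge, no minimax guarantee is available for methods that use timing.

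The closest nonparametric results use sales and stock-out indicators. Building on Bu et al. (2023), Hssaine and Sinclair (2024) show that regret cannot vanish when the optimal order lies beyond the largest historical stock level, and they compute the irreducible loss. Kumar and Mouchtaki (2026) evaluate worst-case regret exactly for a class of policies and show the value of a few periods with high inventory. Chen et al. (2026) study irreducible regret with carryover and informative stocking. In our arrival model, timing eliminates the newsvendor's irreducible loss without any additional inventory.

Our tools have precedents in statistics. These include band-limited kernels for analytic functions (Golubev et al. 1996), lower bounds by moment matching (Cai and Low 2011), complex analysis for inverting binomial thinning (Polyanskiy et al. 2017), and designs on Chebyshev points (Studden 1968). The transform in (2) below is that of Meyer-König and Zeller (1960). The orthogonality in Lemma 2 is a form of the classical orthogonality of Meixner–Pollaczek polynomials; see Koelink (1996) for related Fourier identities.

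### 1.2. Contribution and Outline

Our main contribution is to characterize the minimax value of stock-out timing when arrival times are independent and the distribution of total demand is unrestricted. In §2 we find the exact asymptotic regret for fixed stock and order limit. In §3 we give finite-sample bounds whose constants do not depend on those quantities. In §4 we allow an unknown arrival profile, provided that some periods end with stock left. In §5 we determine how many checkpoints are needed and give rate-optimal placements. Section 6 concludes, and the proofs are in the appendix.

## 2. Main Model with Observations of Stock-Out Timing

Periods are independent and identically distributed. Demand $D$ in a period has an unknown law $p$ on $\{0,1,2,\dots\}$.

**Arrival assumption.** *Given $D$, there are $D$ customers who want one unit each. Their arrival times are independent with a continuous cdf $H$ on $[0,1]$ that does not depend on $D$.*

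We call $H$ the profile and take it to be known, except in §4. The assumption covers Poisson arrivals with a time-varying rate, including when the rate is multiplied by an arbitrary random daily factor. It places no restriction on $p$. Some such assumption is necessary: if any number of customers could be added after the stock-out without affecting earlier arrivals, timing would say nothing about them.

The newsvendor stocked $y\ge1$ units in each of $n\ge3$ periods. A stock-out occurs if $D\ge y$, at the time $T$ of the $y$th arrival. She now chooses $q\in\{0,\dots,M\}$, where $M=y+k$ and $k\ge1$, and earns

$$W_p(q)=r\,\mathbb E\min\{D,q\}-cq,\qquad 0<c<r .$$

Let $\rho=1-c/r$. Following Jain et al. (2015), we compare four observations of a period:

- **Event (E):** the sales $\min\{D,y\}$.
- **Stock-out timing (ST):** the sales and, if there is a stock-out, its time $T$.
- **Timing (T):** the times of all sales.
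- **Full (F):** the times of all arrivals.

For observation type $X$, the minimax regret over possibly randomized policies is

$$R_n^X=\inf_{\hat q}\ \sup_p\ \mathbb E\Big[\max_{q\le M}W_p(q)-W_p(\hat q)\Big].$$

All laws used in our lower bounds have a finite mean and an unconstrained optimal order of at most $M$. The results therefore also hold if $M$ is a known bound on the optimal order, as in Hssaine and Sinclair (2024).

Given the ST observation, the other sales times are distributed as a sample from $H$, restricted to $[0,T]$ if there is a stock-out. This conditional law does not involve $p$. Hence the stock-out time is sufficient, and $R_n^{\rm T}=R_n^{\rm ST}$. The two benchmarks satisfy

$$R_n^{\rm E}\ge \frac{rk}{2}\min\{\rho,1-\rho\},\qquad \frac{M}{C\sqrt n}\le R_n^{\rm F}\le \frac{CM}{\sqrt n}.\tag{1}$$

Unless stated otherwise, $C$ denotes a constant that depends only on $r$ and $c$.

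When there is a stock-out, let $U=1-H(T)$ be the share of the profile that remains. Write $(a)_m=a(a+1)\cdots(a+m-1)$ and

$$b_m=\Pr(D\ge y+m),\qquad B_m=\frac{(y)_m}{m!},\qquad \gamma_m=(y+m)B_m=\frac{(m+1)_y}{(y-1)!}.$$

Extend the unordered arrival times to an infinite independent sequence, and call a customer early if her time $t$ has $H(t)\le1-u$. The $y$th early customer has index $y+m$ with probability $B_mu^m(1-u)^y$. Therefore

$$S(u):=\Pr(D\ge y,\ U\ge u)=\sum_{m\ge0}b_mB_mu^m(1-u)^y,\qquad 0\le u<1.\tag{2}$$

Looking at the shelf before closing time is thus equivalent to observing the stock-out event at a random, *higher* stock level. Because (2) is a power series, $S$ determines every $b_m$.

Given $D=y+m$, the variable $U$ is ${\rm Beta}(m+1,y)$. On the stock-out event, $U$ therefore has the subprobability density

$$(1-u)^{y-1}F(u),\qquad F(u)=\sum_{m\ge0}p_{y+m}\gamma_mu^m.\tag{3}$$

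Our first result gives the exact statistical cost of inverting this relation. Let $\Phi$ be the standard normal cdf, and let $\kappa=\max_{z\ge0}z\Phi(-z)\approx0.17$.

**PROPOSITION 1.** *Fix $y$, $k$, $r$, and $c$. As $n\to\infty$, $R_n^{\rm ST}=R_n^{\rm T}=(1+o(1))\,r\kappa\sigma_n$, where*

$$\sigma_n=\sqrt{\frac{\rho\,y}{(2k-1)\,n}}\;\frac{(y-1)!}{(k-1)!\,(M-1)!}\,\Big(\frac{\log n}{\pi}\Big)^{2k-1}.$$

Stock-out timing thus attains the uncensored rate up to a power of $\log n$. This holds even if the store stocked one unit and sold out in every period. Each further unit of reach multiplies the rate by $(\log n)^2$, and no policy avoids that factor.

To sketch the proof, substitute $u=\tanh^2x$. Then $F$ becomes analytic in a strip of half-width $\pi/4$, so its frequencies above $(2/\pi)\log n$ fall below the sampling noise. A kernel with that bandwidth estimates the first $k$ coefficients of $F$ with negligible bias. For the lower bound, we add a slightly smoother copy of the kernel to $F$ and verify that the result still comes from a demand distribution.

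## 3. Histories of Any Length

Proposition 1 describes very long histories. A retailer may instead have a year of data and a stock level in the hundreds. For that case we need bounds that are uniform in $y$ and $k$. Define

$$L=\log n,\qquad h=h_n=\sqrt{\frac{kM}{L(L+y)}}.$$

The quantity $h$ is the resolution, in units of product, at which the data reveal demand near $M$. Note that $h\le1$ exactly when $k\le L$.

**PROPOSITION 2.** *There is a constant $C$, depending only on $r$ and $c$, such that the following hold for all $y\ge1$, $k\ge1$, and $n\ge3$.*

*(a) $R_n^{\rm ST}\le C\,(M/\sqrt n+h)$.*

*(b) If $h\ge144$, then $R_n^{\rm ST}\ge C^{-1}(M/\sqrt n+h)$.*

*(c) If $h\le1$, then*

$$\frac{M+(Ch)^{-(2k-1)}}{C\sqrt n}\ \le\ R_n^{\rm ST}\ \le\ C\,\frac{M+(C/h)^{2k-1}}{\sqrt n}.$$

We have not optimized the number 144. Since $h\le\sqrt{kM/(Ly)}$, part (a) and (1) give the following comparison.

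**COROLLARY 1.** *If $n\le(yM/k)\log n$, and in particular if $n\le y$, then $R_n^{\rm F}\le R_n^{\rm ST}\le C\,R_n^{\rm F}$.*

For example, suppose that the newsvendor may double her stock. Her minimax regret is of order $y$ with event observations and of order $y/\sqrt n$ with full observations. With stock-out times it is $O(y/\sqrt n+\sqrt{y/\log n})$. As $y$ and $n$ both grow, timing removes all but a vanishing fraction of the minimax loss from censoring. This is a nonparametric counterpart of the numerical finding of Jain et al. (2015).

Part (b) describes the remaining loss. Until $\log n$ is comparable to $k$, it decreases only logarithmically in $n$, whatever the policy.

The proof of part (a) rests on one structural fact. In the coordinate $x=\operatorname{artanh}\sqrt u$, the weights in (2) are orthogonal for a translation-invariant inner product. Estimating expected sales then becomes an ordinary deconvolution problem, with a noise distribution known explicitly for every $y$.

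## 4. Observations of Sales Occurrences with an Unknown Profile

When $H$ is unknown, sales in periods without a stock-out provide a sample from it. We replace the quantiles of $H$ by the quantiles of that sample.

**PROPOSITION 3.** *Let $y\ge2$ and $\eta\in(0,1]$. Consider all continuous profiles $H$ and all laws $p$ with finite mean such that*

$$\mathbb E[D\,\mathbf 1\{D<y\}]\ge\eta\,\mathbb E D .$$

*There are policies that use timing observations and $\eta$, but not $H$, whose expected regret satisfies the following bounds uniformly over this class.*

*(a) It is at most $C\,(M/\sqrt{\eta n}+h_{\eta n})$ whenever $\eta n\ge3$.*

*(b) For fixed $y$, $k$, and $\eta$, it is $O\big((\log n)^{2k-1}/\sqrt n\big)$.*

Neither the demand distribution nor the profile now has a parametric form. The condition allows a store that sells out in most periods and whose optimal order lies well above its stock level.

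## 5. Observations at Discrete Time Points

Let $H$ be known again. In the stock-out checkpoint model of Jain et al. (2015), the newsvendor records whether the shelf is empty at predetermined times, and she records sales at the end of the period. Let $R_n^{{\rm SC}[J]}$ be the minimax regret when she may also choose $J$ such times before the end. They are the same in every period and may depend on $n$.

**PROPOSITION 4.** *Fix $y$, $k$, $r$, and $c$.*

*(a) If $J<k$, then $\inf_nR_n^{{\rm SC}[J]}>0$.*

*(b) For fixed $J\ge k$, $R_n^{{\rm SC}[J]}=\Theta\big(n^{-(J+1-k)/(2J+1)}\big)$.*

*(c) For $J=\lceil\log n\rceil$, $R_n^{{\rm SC}[J]}=\Theta\big((\log n)^{2k-1}/\sqrt n\big)$.*

*The orders in (b) and (c) are attained by checking at times $t_l$ with*

$$1-H(t_l)=u_l:=\frac{\vartheta J}{y+J}\cos^2\frac{l\pi}{2J-1},\qquad l=0,\dots,J-1,\tag{4}$$

*where $\vartheta=e^{-4}n^{-1/(2J+1)}$ in (b) and $\vartheta=e^{-4}$ in (c).*

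This answers the placement question of Jain et al. (2015) in terms of minimax rates. Each checkpoint extends by one unit the range in which regret can vanish. With $J=k=1$, it is rate optimal to look when a share of order $n^{-1/3}$ of the day's traffic remains. Logarithmically many checkpoints achieve the same order as continuous monitoring.

## 6. Concluding Remarks and Extensions

Under independent arrival times, the largest historical stock level does not limit what can be learned about demand. One time stamp per stock-out identifies the whole distribution, and Propositions 1 and 2 quantify its value for ordering.

A constant historical stock level is only a convenience. A timing record can be truncated after any sale, as in Lemma 2 of Jain et al. (2015). The upper bounds in Propositions 1 and 2 therefore apply to any $n$ timing records with exogenous stock levels of at least $y$. The lower bounds apply whenever all stock levels are at most $y$.

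Some questions remain open. Our finite-sample bounds need not match in the window $1<h<144$, and those in Proposition 2(c) match only up to a factor $C^{k}$. The arrival assumption excludes batch purchases, general renewal processes, and profiles that change with total demand.

## Appendix

We scale profits so that $r=1$. Symbols introduced within a proof are local to it. We write $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ for the Fourier transform of a deterministic function; hats on random quantities denote estimates. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the following form: the expected uniform error of an empirical cdf based on $n$ observations is at most $C/\sqrt n$ (Massart 1990).

### Preliminaries

We have $W_p(q)=\sum_{i=1}^q[\Pr(D\ge i)-(1-\rho)]$. Each of our policies estimates $\Pr(D\ge i)$ for $i\le y$ by its empirical frequency, estimates $V_j=b_1+\dots+b_j$ for $j\le k$, and maximizes the resulting estimate $\hat W$. Its expected regret is at most

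$$2\,\mathbb E\max_{q\le M}|\hat W(q)-W_p(q)|\le 2y/\sqrt n+2\,\mathbb E\max_{j\le k}|\hat V_j-V_j|.\tag{5}$$

The lower bounds use Le Cam's two-point method.

**LEMMA 1.** *Let $p^\pm=p^0\pm d$ be probability laws. Suppose that $p^0([i,\infty))=1-\rho$ and $d([i,\infty))=\Delta$ for $w$ consecutive integers $i\in\{1,\dots,M\}$. Then every policy has expected regret at least $w|\Delta|(1-{\rm TV})/2$ under $p^+$ or $p^-$. Here ${\rm TV}$ is the total variation distance between the two laws of the data.*

PROOF. Let the integers be $q_0+1,\dots,q_0+w$, and assume without loss of generality that $\Delta\ge0$. The concave function $W_{p^0}$ is constant, and hence maximal, on $[q_0,q_0+w]$. For every $q$, the two regrets sum to at least

$$W_{p^+}(q_0+w)+W_{p^-}(q_0)-2W_{p^0}(q)\ge w\Delta .$$

Integrate against the minimum of the two data laws, which has mass $1-{\rm TV}$. □

If both one-period laws have $\chi^2$ divergence at most $a/n$ from the law under $p^0$, then ${\rm TV}\le\sqrt{e^a-1}$. Below, $\varepsilon>0$ is a sufficiently small constant. It depends only on $\rho$, except in the proof of Proposition 4.

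For the first bound in (1), take $p^0=\rho\delta_y+(1-\rho)\delta_M$ and $d=\min\{\rho,1-\rho\}(\delta_M-\delta_y)$. For the second, take $p^0=\rho\delta_0+(1-\rho)\delta_M$ and $d=\varepsilon n^{-1/2}(\delta_M-\delta_0)$. Empirical frequencies give the third.

We will use one construction three times. Let $d$ be a signed measure on $\{y,y+1,\dots\}$ with total mass zero and $\|d\|_1\le\min\{\rho,1-\rho\}/2$, and let $y<i\le M$. The *completion of $d$ at $i$* is the probability law $p^0$ obtained by adding atoms at $y$ and $M$ to $|d|$ so that $p^0([i,\infty))=1-\rho$. Then $p^0\pm d$ are probability laws, and $p^0_y\ge\rho-\|d\|_1$.

### Proof of Proposition 1

Constants here may depend on $y$, $k$, $\rho$, and a fixed $\eta\in(0,1)$, but not on $p$. By (3), $X=\operatorname{artanh}\sqrt U$ has subprobability density $2\tanh x\,\operatorname{sech}^{2y}x\,F(\tanh^2x)$.

*Step 1: Fourier decay.* On $\mathbb R^2$, define $\Psi(\xi)=e^{-|\xi|^2}F(\tanh^2|\xi|)$. We have

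$$|F(u)|\le y(1-|u|)^{-y-1},\qquad 1-|\tanh(a+ib)|^2\ge\frac{\cos 2b}{\cosh^2a}\quad(|b|<\pi/4).$$

Thus $F(\tanh^2z)$ is even and holomorphic in the strip $|\operatorname{Im}z|<\pi/4$. If $\zeta=\xi+i\xi'\in\mathbb C^2$ and $(a+ib)^2=\zeta_1^2+\zeta_2^2$, then $a^2-b^2=|\xi|^2-|\xi'|^2$ and $a^2+b^2\le|\xi|^2+|\xi'|^2$. Hence $|a|\le|\xi|$ and $|b|\le|\xi'|$. So $\Psi$ extends holomorphically to $|\xi'|<\pi/4$, with Gaussian decay in $\xi$. Shifting the contour gives

$$|\hat\Psi(\omega)|\le C_\beta e^{-\beta|\omega|}\quad\text{for each }\beta<\pi/4.\tag{6}$$

Let $t_j$ be the coefficient of $x^{2j}$ in $e^{-x^2}F(\tanh^2x)$. Then $t_j=(\nabla^2)^j\Psi(0)/(4^jj!^2)$. Also, $\gamma_jp_{y+j}$ equals $t_j$ plus a fixed linear combination of $t_0,\dots,t_{j-1}$.

*Step 2: The estimator.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[0,1]$ and to 0 beyond $1+\eta$. Define radial Schwartz functions $K_j$ on $\mathbb R^2$ by

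$$\hat K_j(\omega)=\frac{(-|\omega|^2)^j\chi(|\omega|)}{4^jj!^2}.$$

Write $K_j(x)=K_j(x,0)$ and $K=K_{k-1}$. Plancherel's theorem gives

$$1\le 4\pi(2k-1)\big(4^{k-1}(k-1)!^2\big)^2\|K\|^2\le(1+\eta)^{4k-2},$$

where the norm is that of $L^2(\mathbb R^2)$. Since $\gamma_{k-1}=(M-1)!/[(k-1)!(y-1)!]$, it follows that

$$\sigma_n\le\Big(\frac{2L}\pi\Big)^{2k-1}\frac{\|K\|}{\gamma_{k-1}}\sqrt{\frac{\pi y\rho}{n}}\le(1+\eta)^{2k-1}\sigma_n.\tag{7}$$

Take $\tau=2(1+\eta)L/\pi$. Let $v(x)=\pi xe^{-x^2}\cosh^{2y}x/\tanh x$, which is bounded and has $v(0)=\pi$. For $j<k$, put $Z_j=\tau^{2j+2}K_j(\tau X)v(X)$ if there is a stock-out, and $Z_j=0$ otherwise. By (6) with $\beta>\pi/[4(1+\eta)]$,

$$\mathbb EZ_j=\int_{\mathbb R^2}\tau^{2j+2}K_j(\tau\xi)\Psi(\xi)\,d\xi=t_j+O(\tau^{2j+1}e^{-\beta\tau})=t_j+o(n^{-1/2}).$$

The functions $v\Psi$ are bounded and continuous at zero uniformly in $p$, so

$$\mathbb EZ_j^2=\tau^{4j+2}\big(\pi yp_y\|K_j\|^2+o(1)\big).$$

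Estimate $t_j$ by the sample mean of $Z_j$. This yields estimates of $p_y,\dots,p_{M-1}$ and hence of $b_1,\dots,b_k$. Let $e$ be the error in $b_k=\Pr(D\ge M)$. Let $e'$ be the sum of the absolute errors in $\Pr(D\ge i)$ over $i<M$. Uniformly in $p$,

$$\mathbb Ee'^2=o(\sigma_n^2),\qquad \mathbb Ee=o(\sigma_n),\qquad \operatorname{Var}e\le\Big[(1+\eta)^{8k-4}\frac{p_y}{\rho}+o(1)\Big]\sigma_n^2.$$

Moreover, $e$ is an average of $n$ i.i.d. variables bounded by $O(\tau^{2k})=o(n\sigma_n)$. Thus $e/\sigma_n$ satisfies Lindeberg's condition.

*Step 3: The decision.* Let $\Gamma=W_p(M)-\max_{q<M}W_p(q)$. Its plug-in estimate is within $2e'$ of $\Gamma+e$. The expected regret is therefore at most

$$|\Gamma|\Pr\big(-\operatorname{sgn}(\Gamma)\,e+2e'\ge|\Gamma|\big)+2\,\mathbb Ee'.\tag{8}$$

Take any sequence of laws, and pass to a subsequence on which $|\Gamma|/\sigma_n\to z\in[0,\infty]$ and $\operatorname{Var}e/\sigma_n^2\to s^2$.

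If $z=\infty$, Chebyshev's inequality shows that (8) is $o(\sigma_n)$. If $z<\infty$, then $b_k-(1-\rho)\ge\Gamma\to0$. Hence $p_y\le1-b_k\le\rho+o(1)$ and $s\le(1+\eta)^{4k-2}$. By the central limit theorem, (8) is at most $(\kappa s+o(1))\sigma_n$. Letting $\eta\downarrow0$ proves the upper bound.

*Step 4: The lower bound.* Now take $\tau=2(1-\eta)L/\pi$, and let $Q(u)=(1-u)K(\tau\operatorname{artanh}\sqrt u)$. The function $K(x)$ is even and entire, and $|K(x)|+|K'(x)|\le Ce^{(1+\eta)|\operatorname{Im}x|}$. On the unit disk, $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$, so

$$\Big|\frac{d}{d\zeta}Q(\zeta^2)\Big|=\big|\tau K'(\tau\operatorname{artanh}\zeta)-2\zeta K(\tau\operatorname{artanh}\zeta)\big|\le C\tau n^{(1-\eta^2)/2}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of the Taylor coefficients of $Q$ sum to $o(\sqrt n/\tau)$.

Let $I=\int_0^1(1-u)^{y-1}Q(u)\,du$, which is $O(\tau^{-2})$. Fix $z>0$ and define $d$ by

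$$\sum_md_{y+m}\gamma_mu^m=\theta\,[Q(u)-I\gamma_ku^k],\qquad \theta=\frac{z\tau}{\|K\|}\sqrt{\frac{\pi y\rho}n}.$$

Then $d$ has total mass zero, and $\|d\|_1\le\sum_m\gamma_m|d_{y+m}|\to0$. Let $p^0$ be its completion at $M$. The corresponding function $F^0$ in (3) converges uniformly on $[0,1)$ to $y\rho+(1-\rho)\gamma_ku^k$.

The one-period likelihood ratios of $p^0\pm d$ to $p^0$ are $1\pm\ell$, where $\ell=\theta[Q-I\gamma_ku^k]/F^0$. We have $\sup|\ell|\to0$ and, substituting $u=\tanh^2x$,

$$n\,\mathbb E_0\ell^2=(1+o(1))\frac{n\theta^2}{y\rho}\int_0^\infty2xK(\tau x)^2dx\to z^2 .$$

Under $p^0$, the two $n$-period log-likelihood ratios thus converge jointly to $\pm zN-z^2/2$, with $N$ standard normal. The likelihood ratios have bounded second moments, so

$$1-{\rm TV}\to\mathbb Ee^{-z|N|-z^2/2}=2\Phi(-z).$$

Let $K_*$ be the coefficient of $x^{2k-2}$ in $K(x)$. Fourier inversion and $\chi\ge\chi^2$ give $K_*\ge\|K\|^2$. Therefore, by (7),

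$$|d([M,\infty))|=\Big|\sum_{m<k}d_{y+m}\Big|=\frac{\theta\tau^{2k-2}(K_*+o(1))}{\gamma_{k-1}}\ge\big[(1-\eta)^{2k-1}+o(1)\big]z\sigma_n .$$

Apply Lemma 1 with $w=1$, let $\eta\downarrow0$, and maximize over $z$. □

### Proof of Proposition 2(a)

We regard functions of $u$ as even functions of $x\in\mathbb R$ through $u=\tanh^2x$. Put

$$\psi_l=\tanh^lx\,\operatorname{sech}^{2y}x,\qquad \phi_m=B_m\psi_{2m},\qquad \Theta_l=\sum_{m=0}^l\phi_m .$$

By (2), $\Theta_l$ is the function $S$ when $D=y+l$. Hence $S=\sum_lp_{y+l}\Theta_l$. By (3), $\Theta_l'=-2\gamma_l\psi_{2l+1}$ and $\|\Theta_l'\|_1=2$. A beta integral gives

$$\mu_m:=\int_{\mathbb R}\phi_m\,dx=\frac{\Gamma(y+m)}{\Gamma(y+m+\frac12)}\cdot\frac{\Gamma(m+\frac12)}{\Gamma(m+1)}.$$

By log-convexity, $\Gamma(a)/\Gamma(a+\frac12)$ is decreasing, and its square lies in $[1/a,2/a]$ for $a\ge\frac12$. Thus $\mu_m$ is decreasing and

$$1\le(y+m)(m+\tfrac12)\mu_m^2\le4.\tag{9}$$

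The function $\nu=\psi_0/\mu_0$ is the density of half the log-ratio of two independent ${\rm Gamma}(y)$ variables. Its Fourier transform is

$$\lambda(\omega)=\frac{|\Gamma(y+i\omega/2)|^2}{\Gamma(y)^2}=\prod_{j\ge0}\Big(1+\frac{\omega^2}{4(y+j)^2}\Big)^{-1}.$$

Comparing sums with integrals shows that $\nu$ has variance at most $1/y$ and that

$$-\log\lambda(\omega)\le\min\{\omega^2/(2y),\ \pi|\omega|/2\}.\tag{10}$$

Define

$$\langle f,g\rangle_*=\frac1{2\pi}\int\frac{\hat f\,\overline{\hat g}}{\lambda}\,d\omega,\qquad N_s(f)^2=\frac1{2\pi}\int\min\Big\{1,\frac{\omega^2}{s^2}\Big\}\frac{|\hat f|^2}{\lambda}\,d\omega .$$

**LEMMA 2.** *The functions $\psi_l$ are orthogonal for $\langle\cdot,\cdot\rangle_*$, with $\|\phi_m\|_*^2=\mu_m$ and $\|\Theta_m'\|_*^2\le16/\mu_m$. Moreover, $N_s(\Theta_l)\le6/\sqrt s$ for all $l\ge0$ and $s>0$.*

PROOF. For a continuous, integrable, positive definite function $\nu$ with transform $\lambda$, the reproducing kernel Hilbert space of $\nu(x-x')$ has inner product $\langle\cdot,\cdot\rangle_*$ (Wendland 2005, Theorem 10.12). The addition formula for $\cosh$ and the binomial series give

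$$\nu(x-x')=\sum_{l\ge0}\frac{(2y)_l}{\mu_0\,l!}\,\psi_l(x)\psi_l(x').$$

If a kernel equals $\sum_le_l(x)e_l(x')$ and the map $a\mapsto\sum_la_le_l$ is injective on $\ell^2$, then the $e_l$ are orthonormal in its space. Injectivity holds here by uniqueness of power series in $\tanh x$. So the $\psi_l$ are orthogonal and $\|\psi_l\|_*^2=\mu_0\,l!/(2y)_l$. Using $(2a)_{2m}=4^m(a)_m(a+\frac12)_m$ and (9), we obtain

$$\|\phi_m\|_*^2=\mu_m,\qquad \|\Theta_m'\|_*^2=4(y+m)(m+\tfrac12)\mu_m\le16/\mu_m .$$

If $\mu_l\ge1/s$, then $N_s(\Theta_l)\le\|\Theta_l'\|_*/s\le4/\sqrt s$. Otherwise, since the $\mu_m$ decrease and have infinite sum, there is $l'$ such that $\Lambda=\sum_{m=l}^{l'}\mu_m$ lies in $[1/s,2/s]$. Let $\bar\Theta=\sum_{m=l}^{l'}(\mu_m/\Lambda)\Theta_m$. Orthogonality gives $\|\bar\Theta'\|_*^2\le16/\Lambda\le16s$.

The difference $\bar\Theta-\Theta_l$ is a combination of $\phi_{l+1},\dots,\phi_{l'}$ with coefficients in $[0,1]$, so its squared norm is at most $\Lambda$. Hence

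$$N_s(\Theta_l)\le\|\bar\Theta-\Theta_l\|_*+\|\bar\Theta'\|_*/s\le6/\sqrt s.\qquad\square$$

**LEMMA 3.** *Let $n\ge3$ be real. Suppose that $\hat S:[0,1]\to[0,1]$ is nonincreasing and that $\mathbb E|\hat S(u)-S(u)|\le A/\sqrt n$ for every $u$. Then there are linear functionals $\hat V_j$ of $\hat S$ with*

$$\mathbb E\max_{j\le k}|\hat V_j-V_j|\le C_A\,(k/\sqrt n+h_n),$$

*where $C_A$ depends only on $A$.*

PROOF. Let $f_j=\sum_{m=1}^j\phi_m/\mu_m$. Then $0\le f_j\le f_k$, $\int f_k=k$, and $\langle f_j,\Theta_l\rangle_*=\min\{j,l\}$. Summation by parts expresses $f_j$ as a combination of $\Theta_0,\dots,\Theta_j$ whose absolute coefficients sum to $2/\mu_j\le4\sqrt{kM}$. Therefore

$$\|f_j'\|_1\le8\sqrt{kM},\qquad N_s(f_j)\le24\sqrt{kM/s}.$$

Take $s=\sqrt{L(L+y)}/48$ and $\alpha=\lambda(s)$. Using the first bound in (10) if $L\le y$ and the second otherwise, we get $\alpha\ge n^{-1/16}$. Define $g_j$ through its Fourier transform, and define the estimate, by

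$$\hat g_j=\frac{1+\alpha}{\lambda+\alpha}\,\hat f_j,\qquad \hat V_j=\int_{\mathbb R}g_j(x)\,\hat S(\tanh^2x)\,dx .$$

*Noise.* We have $g_j=f_j+K*f_j'$, where $\hat K(\omega)=(1-\lambda)/[i\omega(\lambda+\alpha)]$. The variance bound on $\nu$ gives

$$1-\lambda\le\min\{1,\omega^2/y\},\qquad |\lambda'|\le\min\{y^{-1/2},|\omega|/y\}.$$

Hence the function $v\mapsto\sqrt y\,\hat K(\sqrt y\,v)$ and its derivative are both bounded by $C\alpha^{-2}\min\{1,1/|v|\}$. The $L^1$ norm of an inverse Fourier transform is unchanged by dilating the transform. It is also at most $C$ times the sum of the $L^2$ norms of the transform and its derivative. Thus $\|K\|_1\le C\alpha^{-2}/\sqrt y$.

Choose $O(n^{1/4})$ points, including 0 and 1, between which the continuous function $S$ changes by at most $n^{-1/4}$. Monotonicity gives $\mathbb E\sup|\hat S-S|\le C_An^{-1/4}$. Consequently,

$$\mathbb E\max_j\Big|\int g_j(\hat S-S)\,dx\Big|\le\frac{Ak}{\sqrt n}+C_A\,n^{-1/8}\sqrt{\frac{kM}y}\le C_A\Big(\frac k{\sqrt n}+h_n\Big).$$

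The last step uses $L(L+y)\le yL(L+1)$.

*Bias.* By Plancherel's theorem,

$$\min\{j,l\}-\int g_j\Theta_l\,dx=\frac1{2\pi}\int\frac{\alpha(1-\lambda)}{\lambda+\alpha}\cdot\frac{\hat f_j\,\overline{\hat\Theta_l}}{\lambda}\,d\omega .$$

The first factor in the integrand is at most $\min\{1,\alpha(1/\lambda-1)\}$. By the product formula, $\alpha(1/\lambda-1)$ is convex in $\omega^2$. It vanishes at zero and is at most 1 at $\omega=s$. The factor is therefore at most $\min\{1,\omega^2/s^2\}$.

By the Cauchy–Schwarz inequality, the absolute bias is at most

$$N_s(f_j)N_s(\Theta_l)\le144\sqrt{kM}/s\le Ch_n .$$

Average over $l$, using $V_j=\sum_lp_{y+l}\min\{j,l\}$. □

Part (a) follows from (5) and Lemma 3, applied to the empirical version of $S$. □

### Proof of Proposition 2(b)

By (1), it suffices to prove a lower bound of order $h$. Since $h>1$, we have $L<k$. This implies $hL\le k$, and in particular $k\ge144$. Put $N=\lceil L\rceil$ and

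$$E(\theta)=\sum_{l=0}^N\Big(\frac{2l}N-1\Big)^+\binom Nl\sin^{2l}\frac\theta2\,\cos^{2(N-l)}\frac\theta2=\sum_{|j|\le N}e_je^{ij\theta}.$$

This is the Bernstein polynomial of $(2a-1)^+$, evaluated at $a=\sin^2(\theta/2)$. It has three properties.

- It vanishes to order greater than $N$ at zero. Hence $\sum_je_jj^l=0$ for $0\le l\le N$.
- It satisfies $0\le E\le1$ and $|E'|\le1$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|e_j|\le3$.
- By Jensen's inequality, $E(\theta)\ge(-\cos\theta)^+$. Hence $e_0\ge1/\pi$.

Let $w=\lfloor h/144\rfloor$, $m_0=\lfloor k/2\rfloor$, and $R=hL/6\le k/6$. Let $d$ put mass $\varepsilon(e_{j-1}-e_j)$ at $y+m_0+wj$. Then $\|d\|_1\le6\varepsilon$, and $d$ annihilates polynomials of degree at most $N$. Its support lies within distance $w(N+1)\le R/8$ of $y+m_0$. With $p^0$ its completion at $y+m_0+1$, Lemma 1 applies with width $w$ and $\Delta=\varepsilon e_0$.

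It remains to bound ${\rm TV}$. The density of $U$ given $D=y+m$ is the value at $\zeta=m$ of

$$f_\zeta(u)=\frac{(\zeta+1)_y}{(y-1)!}\,u^\zeta(1-u)^{y-1},$$

which is entire in $\zeta$. On $|\zeta-m_0|\le R$ we have $\operatorname{Re}\zeta\ge k/6$. Also $\sum_{j=1}^y(k/6+j)^{-2}\le36y/(kM)$. Therefore

$$\|f_\zeta\|_1=\prod_{j=1}^y\frac{|\zeta+j|}{\operatorname{Re}\zeta+j}\le\exp\Big(\frac{18R^2y}{kM}\Big)\le e^{L/2}.$$

By Cauchy's formula, the $l$th Taylor coefficient at $m_0$ has $L^1$ norm at most $e^{L/2}R^{-l}$. On $|\zeta-m_0|\le R/8$, the remainder after degree $N$ thus has norm at most $e^{L/2}8^{-N}\le1/n$.

It follows that $\|\sum_md_{y+m}f_m\|_1\le6\varepsilon/n$. Over $n$ periods, ${\rm TV}\le6\varepsilon\le1/2$. Lemma 1 gives regret at least $\varepsilon w/(4\pi)$, and $w\ge h/288$. □

### Proof of Proposition 2(c)

Let $G(u)=b_0-S(u)=\Pr(D\ge y,\ U<u)$. By (2),

$$G(u)=(1-u)^y\sum_{m\ge1}(b_0-b_m)B_mu^m,\qquad 0\le G(u)\le1-(1-u)^y\le yu.\tag{11}$$

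**LEMMA 4.** *Let $J\ge k$, $0<\vartheta\le e^{-4}$, and $\delta=\vartheta J/(y+J)$. Suppose that $\mathbb E|\hat G(u_l)-G(u_l)|\le A\sqrt{yu_l/n}$ at the points (4). From these estimates and the stock-out frequency, each $b_j$ with $j\le k$ can be estimated with expected absolute error at most*

$$\frac1{\sqrt n}+\Big(A\sqrt{\frac{y\delta}n}+2e^{2J}\vartheta^{J+1}\Big)\sum_{i=1}^k\Big(\frac{2k}{M\delta}\Big)^i\frac{(2J)^{2i-1}}{(2i-1)!}.\tag{12}$$

PROOF. Write $G(u)=\sum_{i\ge1}g_iu^i$. On the complex circle $|u|=J/(y+J)$, the series in (11) gives $|G|\le(1+2J/y)^y\le e^{2J}$. Hence $|g_i|\delta^i\le e^{2J}\vartheta^i$.

Let $v_l=\cos(l\pi/(2J-1))$, so that $u_l=\delta v_l^2$. Let $P(v)=\sum_{i\le J}g_i\delta^iv^{2i-1}$. Then $\hat G(u_l)/v_l$ estimates $P(v_l)$ with expected error at most $A\sqrt{y\delta/n}+2e^{2J}\vartheta^{J+1}$.

Interpolate these estimates by an odd polynomial of degree at most $2J-1$. The $l$th basis polynomial is

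$$\frac v{v_l}\prod_{l'\ne l}\frac{v^2-v_{l'}^2}{v_l^2-v_{l'}^2},$$

and its coefficient of $v^{2i-1}$ has sign $(-1)^{J-i+l}$. The Chebyshev polynomial $T_{2J-1}$ equals $(-1)^l$ at $v_l$. So the absolute values of these coefficients, summed over $l$, equal the absolute coefficient of $v^{2i-1}$ in $T_{2J-1}$. That coefficient is at most $(2J)^{2i-1}/(2i-1)!$, which bounds the amplification of errors in estimating $g_i\delta^i$.

Finally, (11) gives $b_0-b_j=\sum_{i=1}^jg_iB_{j-i}/B_j$, and $B_{j-i}/B_j\le(k/(M-1))^i\le(2k/M)^i$. □

*Upper bound.* By (11), empirical frequencies satisfy the hypothesis with $A=1$. Take $J=\lceil L\rceil\ge k$ and $\vartheta=e^{-4}$. Since $y\delta\ge e^{-4}/2$, the first parenthesis in (12) is at most $C\sqrt{y\delta/n}$. Also $2J\sqrt{2k/(M\delta)}\le Ck/h$. As $h\le1$, (12) is at most

$$\frac1{\sqrt n}+C\sqrt{\frac kn}\sum_{i=1}^k\frac{(Ck/h)^{2i-1}}{(2i-1)!}\le C\sqrt{\frac kn}\;e^{Ck}h^{-(2k-1)}.$$

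Sum over $j\le k$ and apply (5).

*Lower bound.* If $L<5k$, then $h\ge1/5$ and the claim follows from (1). Otherwise let $J=\lfloor L/5\rfloor$, so that $J\ge k$ and $J\ge L/10$. The shifted Jacobi polynomials

$$P_l(u)=\sum_{m=0}^l(-1)^m\binom lm\frac{(l+y)_m}{m!}u^m$$

are orthogonal on $[0,1]$ for the weight $(1-u)^{y-1}$, with squared norms $1/(2l+y)$. They satisfy $(u(1-u)^yP_l')'=-l(l+y)(1-u)^{y-1}P_l$ (Szegő 1975, Chapter IV). Define $d$ by

$$\sum_md_{y+m}\gamma_mu^m=\theta\sum_{l=1}^J(2l+y)P_l(u),\qquad \theta=\varepsilon\sqrt{\frac y{nJ(J+y+1)}}.$$

Its total mass is zero by orthogonality to $P_0$. Let $a_m=d([y+m,\infty))$. Multiply by $(1-u)^{y-1}$, integrate from $u$ to 1 using the differential equation, and compare with (2). For $m\ge1$ this gives

$$a_m=\frac{(-1)^m\theta}{(y)_m}\sum_{l=1}^J(2l+y)\binom{l-1}{m-1}(l+y+1)_{m-1}=(-1)^m\theta\binom Jm\frac{(J+y+1)_m}{(y)_m},$$

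because the sum telescopes. For $m\le J$, the last ratio is at most $\binom{J+1+m}m\le2^{2J+1}$. Hence $\|d\|_1\le2\sum_m|a_m|\le4\theta\,8^J\le4\varepsilon$.

Let $p^0$ be the completion of $d$ at $M$. Then $F^0\ge y\rho/2$, so the one-period $\chi^2$ divergences are at most

$$\frac{2\theta^2J(J+y+1)}{y\rho}=\frac{2\varepsilon^2}{\rho n}.$$

Using $\binom Jk\ge(J/k)^k$ and $(y)_k\le yM^{k-1}$, we get

$$|a_k|\ge\frac\varepsilon{\sqrt{kn}}\Big(\frac{J(J+y+1)}{kM}\Big)^{k-1/2}\ge\frac{\varepsilon\,(20h)^{-(2k-1)}}{\sqrt n}.$$

Apply Lemma 1 with $w=1$, and combine the result with (1). □

### Proof of Proposition 3

Assume $\bar m=\mathbb ED>0$, since otherwise all the estimates are exact. Let $n'$ be the number of sales in periods without a stock-out. Given the demands, their times form an independent sample from $H$. We have $\mathbb En'\ge\eta n\bar m$, $\operatorname{Var}n'\le y\,\mathbb En'$, and $b_0\le\bar m/y$. By Chebyshev's inequality, the event $\mathcal A=\{n'<\eta n\bar m/2\}$ satisfies

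$$b_0\Pr(\mathcal A)\le4/(\eta n).\tag{13}$$

For $0<u<1$, let $\hat t(u)$ be the $\lceil n'(1-u)\rceil$th smallest of these times, or 1 if $n'=0$. Let $\hat S(u)$ be the fraction of periods that stock out by $\hat t(u)$, and let $\hat G(u)$ be the fraction that stock out later. Set $\hat S(1)=0$, and let $\hat S(0)$ be the stock-out frequency.

Write $u'=1-H(\hat t(u))$. Let $S_n$ and $G_n$ be the empirical functions that one would compute knowing $H$. Almost surely, $\hat S(u)=S_n(u')$ and $\hat G(u)=G_n(u')$.

Given the demands and $n'\ge1$, the variable $u'$ is a uniform order statistic. Its mean $\bar u$ is within $1/n'$ of $u$, and its variance is at most $\bar u(1-\bar u)/n'$. Define

$$\mathcal H^2=(\sqrt{u'}-\sqrt u)^2+(\sqrt{1-u'}-\sqrt{1-u})^2 .$$

Since $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, we obtain, conditionally on the demands,

$$\mathbb E\mathcal H^2\le C/n',\qquad \mathbb E(u'-u)^2\le C(u/n'+1/n'^2).\tag{14}$$

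*Part (a).* We have $S(u)=\Pr({\rm Bin}(D,1-u)\ge y)$. Squared Hellinger distance is subadditive over independent trials, so $|S(u')-S(u)|\le\min\{b_0,\sqrt{\bar m}\,\mathcal H\}$. By DKW, (13), and (14),

$$\mathbb E|\hat S(u)-S(u)|\le\mathbb E\sup|S_n-S|+\mathbb E|S(u')-S(u)|\le C/\sqrt{\eta n}.$$

Apply Lemma 3 with $\eta n$ in place of $n$, and then (5).

*Part (b).* Constants may now depend on $y$, $k$, and $\eta$. Take $J=\lceil L\rceil$ and $\vartheta=e^{-4}$. Each point $u$ in (4) then lies in $[1/(CL^2),\,1/4]$. By Lemma 4 and the calculation following it, it suffices to prove $\mathbb E|\hat G(u)-G(u)|\le C\sqrt{u/n}$.

Let $\mathcal B=\mathcal A\cup\{u'>2u\}$. Outside $\mathcal A$ we have $n'\ge\eta nb_0/2$, so (13) and (14) give $b_0\Pr(\mathcal B)\le C/(nu^2)$. The error is always at most $b_0+|G_n(1)-b_0|$. Its expected contribution on $\mathcal B$ is therefore at most

$$b_0\Pr(\mathcal B)+\sqrt{b_0\Pr(\mathcal B)/n}=O(L^4/n)=O(\sqrt{u/n}).$$

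Outside $\mathcal B$, the error is at most

$$\sup_{v\le2u}|G_n(v)-G(v)|+4yb_0|u'-u|,$$

because (3) gives $G'\le4yb_0$ on $[0,1/2]$. For the first term, condition on the number of observations in $[0,2u]$ and apply DKW. Its expectation is at most $C\sqrt{G(2u)/n}\le C\sqrt{u/n}$. By (14), the second term contributes $O(\sqrt{u/n}+1/n)$. □

### Proof of Proposition 4

The checkpoints (4) reveal the empirical values of $G(u_l)$, so Lemma 4 applies with $A=1$. For fixed $J\ge k$, the bound (12) is

$$O\big(n^{-1/2}+\vartheta^{-k}(\sqrt{\vartheta/n}+\vartheta^{J+1})\big),$$

which gives the upper bound in (b). The upper bound in (c) was obtained in the proof of Proposition 2(c). The lower bound in (c) follows from Proposition 1.

For the remaining lower bounds, constants may depend on $y$, $k$, $J$, and $\rho$, but not on $n$ or the placement. We may assume that the checkpoints correspond to $0<u_1<\dots<u_J<1$, because replacing a redundant checkpoint only adds information.

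Fix a law $p^0$ with support exactly $\{y,\dots,M+J+1\}$ and $p^0([M,\infty))=1-\rho$. Every period then stocks out. The observation is the cell of the partition by the $u_i$ that contains $U$.

Let $Q$ be a polynomial of degree at most $\max\{J+1,k\}$, with $Q(0)=0$ and coefficients $Q_m$ bounded in absolute value by $2^J$. Define $d$ on $\{y,y+1,\dots\}$ by $d([y+m,\infty))=\varepsilon Q_m/B_m$. For small $\varepsilon$, both $p^0\pm d$ are probability laws. By (2), they change $S$ by $\pm\varepsilon A$, where $A(u)=(1-u)^yQ(u)$. Lemma 1 gives regret of order at least $|Q_k|$ whenever ${\rm TV}\le1/2$.

*Part (a).* Take $Q=u^{k-J}\prod_i(u-u_i)$. Then ${\rm TV}=0$ and $Q_k=1$.

*Part (b).* Let $\delta=n^{-1/(2J+1)}/4$. If at least $J+1-k$ of the $u_i$ exceed $\delta$, take $Q=u\prod_i(u-u_i)$. Then ${\rm TV}=0$ and $|Q_k|\ge\delta^{J+1-k}$.

Otherwise, take

$$Q(u)=\delta^{J+1-k}u^k\prod_{i:\,u_i>\delta}(1-u/u_i).$$

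The product has at most $J-k$ factors, so the coefficients are bounded by $2^J$. Also $Q_k=\delta^{J+1-k}$. On $[0,2\delta]$ we have $|A|\le C\delta^{J+1}$ and $|A'|\le C\delta^J$, and the density of $U$ under $p^0$ is bounded below.

A cell whose left endpoint exceeds $\delta$ has unchanged probability, because $A$ vanishes at both of its ends. For any other cell, let $\ell$ be the length of its intersection with $[0,2\delta]$. Its probability under $p^0$ is at least $\ell/C$, and it changes by at most $C\varepsilon\delta^J\ell$. For a cell inside $[0,2\delta]$, this follows from the bound on $A'$. For a cell extending beyond $2\delta$, it holds because $\ell\ge\delta$ and $A$ vanishes at the right endpoint.

The one-period $\chi^2$ divergences are therefore at most $C\varepsilon^2\delta^{2J+1}\le C\varepsilon^2/n$. For small $\varepsilon$ we have ${\rm TV}\le1/2$, which completes the proof. □
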